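# Deepest Separable Convexity Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of tent functions, one for each fractional variable, generates a convexity cut from any number of tableau rows. Eckstein and Nediak maximize the depth of such a cut after pinning the peak of every tent to the current solution. This paper asks what happens when the peaks are optimized too. We show that some sum of tents strictly improves every coefficient of a positive inequality exactly when the simplex that the inequality cuts off has an empty lift-and-project closure. We then classify the deepest cut problem. In the 1-norm, it is solvable within a factor $1+\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. In every fixed $s$-norm with $s>1$, it is NP-hard even at half-integral solutions, and in general it has no constant-factor approximation unless P = NP. It does have a polynomial-time approximation scheme when the fractional values are bounded away from the integers. Both algorithms can optimize integer coefficient strengthening together with depth, provided a row may be used with several different shifts.

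## 1 Introduction

Convexity cuts go back to Tuy [14]. Two of their first uses in integer programming, the sphere of Balas [3] and the octahedron of Balas, Bowman, Glover and Sommer [4], come from separable concave functions. We consider them for $p$ rows of the simplex tableau of a mixed-integer program,

$$x(\mu)=\bar x+\sum_{i=1}^k\mu_i\xi^{(i)}\in\mathbb Z^p,\qquad \mu\ge 0. \tag{1}$$

Here $\mu$ holds the nonbasic variables, the data are rational, and $\bar x\in(0,1)^p$. The number of rows is part of the input.

Eckstein and Nediak [12] proposed generating cuts from the functions

$$f(x)=\sum_{j=1}^p\gamma_j\min\Big\{\frac{x_j}{\tilde x_j},\frac{1-x_j}{1-\tilde x_j}\Big\},\qquad \gamma\ge0,\ \ \tilde x\in(0,1)^p, \tag{2}$$

and selecting the cut farthest from the current solution. They obtain a convex selection problem by imposing $\tilde x=\bar x$. However, every cut that survives this restriction is a convex combination of one-row cuts. We therefore ask two questions: which cuts does (2) generate when $\tilde x$ is free, and can the deepest one be found?

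The first answer is a duality with lift-and-project. The second depends on the norm and on the *fractionality*

$$\varphi=\min_j\min\{\bar x_j,1-\bar x_j\}.$$

| | 1-norm depth | $s$-norm depth, fixed $s>1$ |
|---|---|---|
| $\varphi$ at least a positive constant | polynomial, to any accuracy | NP-hard, with an approximation scheme |
| $\varphi$ arbitrary | polynomial, to any accuracy | NP-hard to approximate within any constant |

With pinned peaks the $\infty$-norm is the easiest case, and [12] solves it in closed form. With free peaks it is intractable.

Later work on multi-row cuts leaves these questions open, to our knowledge. Balas and Qualizza [7] optimize over a larger family using a linear program with $2^p$ blocks. Xavier, Fukasawa and Poirrier [15] minimize the largest cut coefficient over lattice-free sets, for small numbers of rows. The sets defined by (2) with $\gamma>0$ are coproducts of intervals, whose lifting properties were established by Averkov and Basu [2]. They belong to the generalized cross-polytopes of Basu and Sankaranarayanan [8], who choose members at random and identify cut selection as the main unresolved difficulty.

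Section 2 sets up the cuts and bounds what free peaks can gain. Section 3 proves the duality. Section 4.1 treats the 1-norm, Section 4.2 proves hardness for the other norms, and Section 4.3 gives the approximation scheme. The longer estimates appear in the appendices.

## 2 Separable functions and their cuts

Write $a_j=\bar x_j$ and $b_j=1-\bar x_j$. A *tent* on row $j$ is a function $\min\{ux_j,\,v(1-x_j)\}$ with $u,v\ge0$. Let $\mathcal F$ consist of the functions

$$f(x)=\sum_{j=1}^p\min\{u_jx_j,\ v_j(1-x_j)\},\qquad u,v\ge0,\quad f(\bar x)>0 .$$

A tent with $uv=0$ is nowhere positive, and deleting such tents puts $f$ in the form (2). Several tents on one row are majorized by the tent obtained by adding their slopes. Thus we may also use finite lists of tents.

Each $f\in\mathcal F$ is concave and nonpositive on $\mathbb Z^p$, so it is admissible in the sense of [12]. For a tent on row $j$, a number $r$, and $\sigma\ge0$, put

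$$g(r,\sigma)=\min\{u(a_j\sigma+r),\ v(b_j\sigma-r)\}. \tag{3}$$

Let $G_i(\sigma)$ be the sum of the values $g(\xi^{(i)}_j,\sigma)$ over the tents of $f$. For $\sigma>0$ we have $G_i(\sigma)=\sigma f(\bar x+\xi^{(i)}/\sigma)$.

The function $G_i$ has slope at least $f(\bar x)$, and $G_i(0)\le0$. It therefore has a unique root $\tau_i(f)\ge0$. The convexity cut of $f$ is

$$\sum_{i=1}^k\tau_i(f)\,\mu_i\ge1,$$

and we call it a *separable cut*. It is valid for (1) by [12, Propositions 2.5 and 3.1].

As in [12, Section 4.1], distance is measured in the nonbasic variables. The *$s$-norm depth* of a cut $\tau^\top\mu\ge1$ is then $1/\|\tau\|_t$, where $1/s+1/t=1$. We take $s$ rational or infinite. Optimal depths are suprema and need not be attained.

**Remark 2.1.** Our results concern $\mathcal F$. If only $\{0,1\}^p$ must be protected, there are further separable admissible functions, with slopes of other signs. For example, $\min\{2x_1,2-2x_1\}-x_2$ is admissible at $(\frac12,\frac12)$. It is positive at $(0,-1)$, so no member of $\mathcal F$ majorizes it.

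**Example 2.2.** Call (2) *pinned* if $\tilde x=\bar x$, and normalize $\sum_j\gamma_j=1$. Then

$$\tau_i(f)=\sum_j\gamma_j\max\{-\xi_j^{(i)}/a_j,\ \xi_j^{(i)}/b_j\}.$$

The pinned cuts are thus the convex combinations of the $p$ *band cuts*, which come from the sets $0\le x_j\le1$.

We next discretize the peaks. Given an integer $M\ge1$, an *atom* is one of the tents

$$\min\Big\{c\,\frac{x_j}{a_j},\ \frac{1-x_j}{b_j}\Big\},\qquad \min\Big\{\frac{x_j}{a_j},\ c\,\frac{1-x_j}{b_j}\Big\},\qquad c\in\Big\{\frac M1,\frac M2,\dots,\frac MM\Big\}.$$

There are at most $2pM$ atoms, and each equals 1 at $\bar x$.

**Lemma 2.3.** *For every $f\in\mathcal F$, some convex combination of atoms has cut coefficients at most $\big(1+\frac1{M\varphi}\big)\tau(f)$. In particular, some pinned cut has coefficients at most $(1+1/\varphi)\tau(f)$.*

*Proof.* Delete the tents with $uv=0$ and scale so that $f(\bar x)=1$. Then $f$ is a convex combination of tents of the two displayed forms, with arbitrary $c\ge1$. By symmetry we consider only the first form, and we omit $j$.

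Replace $c$ by $c'=M/\lceil M/c\rceil$, so that $0\le1/c'-1/c\le1/M$. Put $\theta=1/(M\varphi)$ and $w=\sigma+r/a$. It suffices to prove

$$\min\{c'(w+\theta\sigma),\ (1+\theta)\sigma-r/b\}\ \ge\ \min\{cw,\ \sigma-r/b\},$$

since we can then sum over the tents at $\sigma=\tau_i(f)$.

Only the first term on the left needs checking. If $w\le0$, it is at least $cw$. If $w>0$, then $\sigma-r/b\le\sigma/b\le\sigma/\varphi$. The right side is then at most

$$\frac{c'}{c}\,cw+\Big(1-\frac{c'}c\Big)\frac\sigma\varphi\ \le\ c'(w+\theta\sigma).$$

The last assertion is the case $M=1$. □

**Example 2.4.** The factor $1+1/\varphi$ is approached as $p$ grows. Take $k=p$, $\bar x=(1-\varphi)\mathbf 1$ and $\xi^{(i)}=p\,e^{(i)}-\bar x$, where $e^{(i)}$ is a unit vector. The coefficients of every band cut, and hence of every pinned cut, have average $1+(1-1/p)/\varphi$.

Now let $f=\sum_j\min\{Ux_j,1-x_j\}$. For any $\theta>0$ and all large $U$, we get $G_i(1+\theta)=p\varphi\theta>0$. All coefficients of this cut are therefore below $1+\theta$.

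For $p=2$ and $\varphi=\frac12$, add the edge $-\bar x$, whose coefficient is 1. The cuts then converge to the inequality that Cook, Kannan and Schrijver [9] showed to have infinite split rank. Hence separable cuts have unbounded split rank, even on a single two-row instance.

Suppose now that the variables $\mu_i$, $i\in J$, must also be integer. For any integer vector $m$ supported on $J$, the quantity $x_j-m^\top\mu$ is an integer variable. It has value $\bar x_j$ at the apex and tableau entries $\xi_j^{(i)}-m_i$. We call it a *shifted row*.

A *strengthened separable cut* is a separable cut for any finite list of shifted rows. Using each row once gives the Balas–Jeroslow strengthenings [6] of the separable cuts. We allow a row to occur with several shifts, which can only enlarge the family.

For a tent on row $j$, define

$$\hat g_i(\sigma)=\max\big\{g(\xi_j^{(i)}-m,\sigma):\ m\in\{\lfloor\xi_j^{(i)}\rfloor,\lceil\xi_j^{(i)}\rceil\}\big\}\qquad(i\in J),$$

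and let $\hat g_i(\sigma)=g(\xi_j^{(i)},\sigma)$ for $i\notin J$.

**Lemma 2.5.** *Fix a list of tents with positive total value at $\bar x$. Over all assignments of shifts to these tents, the least $i$th cut coefficient is the root of the sum of their functions $\hat g_i$. One assignment attains all $k$ minima.*

*Proof.* The shifts for different edges can be chosen independently, so fix $i\in J$. One of the two roundings leaves a remainder $r\in[-a_j,b_j]$. Hence $\hat g_i(1)\ge0$, and the root $\sigma$ is at most 1.

If $r\ge1$, then $g(r,\sigma)=v(b_j\sigma-r)\le0$, and both terms of $g(r-1,\sigma)$ are at least this large. The case $r\le-1$ is symmetric. Thus $\hat g_i(\sigma)$ is the maximum over all integer shifts. Every assignment therefore has $G_i(\sigma)\le0$, and the maximizing assignment gives equality. □

## 3 A dual description: empty lift-and-project closures

For $\tau>0$, the closure of the region removed by $\tau^\top\mu\ge1$ is the simplex

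$$\Delta=\{\mu\ge0:\ \tau^\top\mu\le1\}.$$

Its *lift-and-project closure*, in the spirit of [5], is $\bigcap_j\Delta_j$, where

$$\Delta_j=\operatorname{conv}\{\mu\in\Delta:\ x_j(\mu)\le0\ \text{ or }\ x_j(\mu)\ge1\}.$$

If this closure is empty, the inequality is valid. Certifying a cut by refuting the region it removes is the verification scheme studied by Dey and Pokutta [10]. On a simplicial cone, these certificates turn out to be equivalent to sums of tents.

**Proposition 3.1.** *Let $\tau>0$. There is an $f\in\mathcal F$ with $\tau_i(f)<\tau_i$ for all $i$ if and only if the lift-and-project closure of $\Delta$ is empty.*

*Proof.* The first condition says that some sum of tents $f=\sum_jf_j$ has $f(x(\mu))>0$ at all $k+1$ vertices of $\Delta$.

Given such an $f$, let $h_j$ be the affine function that agrees with $f_j(x_j(\mu))$ at these vertices. Concavity gives $h_j(\mu)\le f_j(x_j(\mu))$ on $\Delta$, so $h_j\le0$ on $\Delta_j$. However, $\sum_jh_j>0$ throughout $\Delta$. Hence the sets $\Delta_j$ have no common point.

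Conversely, suppose they have no common point. We first find affine functions $h_j$, with $h_j\le0$ on $\Delta_j$, whose sum is a positive constant. If some $\Delta_j$ is empty, take $h_j=1$ and let the others vanish. Otherwise, strictly separate the compact convex set $\Delta_1\times\dots\times\Delta_p$ from the subspace of points $(\mu,\dots,\mu)$. This gives linear functions $\ell_j$ with

$$\sum_j\ell_j=0,\qquad \sum_j\max_{\Delta_j}\ell_j<0.$$

Take $h_j=\ell_j-\max_{\Delta_j}\ell_j$.

Since $h_j\le0$ on $\Delta\cap\{x_j\le0\}$, there is a $u_j\ge0$ with $h_j\le u_jx_j$ on $\Delta$. This is linear programming duality when that intersection is nonempty. When it is empty, any sufficiently large $u_j$ works. Likewise $h_j\le v_j(1-x_j)$ on $\Delta$ for some $v_j\ge0$. The sum of the resulting tents is at least $\sum_jh_j>0$ on $\Delta$. □

**Corollary 3.2.** *The optimal 1-norm depth of a separable cut equals the infimum of those $D>0$ for which $\{\mu\ge0:\sum_i\mu_i\le D\}$ has a nonempty lift-and-project closure.*

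*Proof.* Apply Proposition 3.1 with $\tau=\mathbf 1/D$. □

By Example 2.2 and the minimax theorem, the optimal pinned depth is the infimum of those $D$ for which the same simplex contains a point satisfying all band cuts. Pinned peaks thus correspond to convexifying the cone first and truncating it afterwards. Free peaks correspond to the opposite order.

## 4 Complexity of the deepest cut problem

### 4.1 Depth in the 1-norm

The conditions $G_i(\tau_i)\ge0$ are not jointly convex in $\tau$ and the slopes. They are convex in the slopes once $\tau$ is fixed, and in the 1-norm only multiples of $\mathbf 1$ need to be tried. This approach also accommodates strengthening. Remark 4.10 of [12] raises the joint optimization of depth and strengthening for two-row cuts; the next result carries it out for strengthened separable cuts from any number of rows.

**Proposition 4.1.** *The following hold both for separable cuts and for strengthened separable cuts.*

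*(a) Given a rational $\tau\ge0$, one can find in polynomial time a cut with coefficients at most $\tau$, or decide that none exists.*

*(b) A cut whose 1-norm depth is within a factor $1+\epsilon$ of optimal can be found in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* The unstrengthened case is $J=\emptyset$. Every tent on row $j$ is a nonnegative multiple of one with $(u,v)=(\lambda,1-\lambda)$ and $\lambda\in[0,1]$. Associate with the latter the vector

$$c_j(\lambda)=\big(\min\{\lambda a_j,(1-\lambda)b_j\},\ \hat g_1(\tau_1),\dots,\hat g_k(\tau_k)\big).$$

By Lemma 2.5, the required cut exists exactly when some nonnegative combination of these vectors has first coordinate 1 and all other coordinates nonnegative.

Each $\hat g_i(\tau_i)$ is formed by taking maxima and minima of at most four affine functions of $\lambda$. Thus $c_j$ is continuous and piecewise affine, with at most $6k+1$ breakpoints, all rational and easily computed. The cone generated by all the $c_j(\lambda)$ is generated by their values at the breakpoints and endpoints. Part (a) is therefore a linear feasibility problem with $O(pk)$ variables.

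For (b), let $z^*$ be the infimum of $\|\tau\|_\infty$ over the family. For each row, form the band cut with its best shifts, which is its Gomory mixed-integer cut. A linear program finds the least value $z_0$ of $\|\tau\|_\infty$ over convex combinations of these $p$ cuts. Lemma 2.3, applied to lists of shifted rows, gives

$$z_0/(1+1/\varphi)\le z^*\le z_0.$$

If $z_0=0$, we are done. Otherwise, bisect this interval, using (a) with $\tau=z\mathbf 1$. This takes $O(\log(1/\varphi)+\log(1/\epsilon))$ steps. □

### 4.2 Hardness in the other norms

We reduce from the following *selection problem*. The set $\{1,\dots,p\}$ is partitioned into $q\ge2$ nonempty groups $E_1,\dots,E_q$. Each index $j$ carries a nonempty set of labels $L_j\subseteq\{1,\dots,n\}$. We must select one index from each group so that the union of the selected label sets is as small as possible. Let OPT denote the minimum size.

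This is the minimum satisfying assignment problem for monotone AND–OR–AND formulas. With singleton label sets it is the hitting set problem, and hence NP-hard. Dinur and Safra [11] proved that, for every fixed $\kappa\in(0,1)$, it is NP-hard to approximate within $2^{(\log \ell)^{1-\kappa}}$, where $\ell$ is the instance size.

Given $W>0$ and $b\in(0,\frac12]$, set $a=1-b$ and $\bar x=a\mathbf 1$. Introduce one edge for each group $e$ and one for each label $w$:

$$\xi^{(e)}_j=W\big(q\,[j\in E_e]-a\big),\qquad \xi^{(w)}_j=-a\,[w\in L_j]. \tag{4}$$

Brackets denote indicators. To keep the coefficients of the group edges small, a function needs a very steep tent in every group. Each such tent then forces a coefficient near 1 on all of its labels.

**Lemma 4.2.** *The instance (4) has the following properties.*

*(a) $\tau_e(f)\ge W$ for every $f\in\mathcal F$ and every group $e$.*

*(b) $\inf_{f\in\mathcal F}\|\tau(f)\|_t^t\le qW^t+\mathrm{OPT}$ for $1\le t<\infty$.*

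*(c) If $0<\zeta\le1/(2q)$ and $\tau_e(f)\le W(1+\zeta/b)$ for all groups $e$, then at least OPT labels satisfy $\tau_w(f)\ge1-4qp\zeta$.*

*Proof.* See Appendix A. □

**Proposition 4.3.** *Fix $s\in(1,\infty]$, and let $J=\emptyset$.*

*(a) Finding the optimal $s$-norm depth of a separable cut is NP-hard, even when $\bar x=\frac12\mathbf 1$. Unless P = NP, these instances admit no $(1+\epsilon)$-approximation in time polynomial in the input length and $1/\epsilon$.*

*(b) For arbitrary $\bar x$ and every fixed $\kappa\in(0,1)$, it is NP-hard to approximate this depth within $2^{(\log(p+k))^{1-\kappa}}$.*

*Proof.* The conjugate exponent $t$ is finite. Write $z^*=\inf_f\|\tau(f)\|_t$.

For (a), take
$$b=\tfrac12,\qquad W=8\lceil t\rceil qpn^2,\qquad \zeta=n/(2W).$$
Suppose $\|\tau(f)\|_t^t\le qW^t+n$. By Lemma 4.2(a), each group has $\tau_e^t\le W^t+n$, and hence $\tau_e\le W+n=W(1+\zeta/b)$. Lemma 4.2(c) then gives

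$$\|\tau(f)\|_t^t\ \ge\ qW^t+\mathrm{OPT}\Big(1-\frac1{4\lceil t\rceil n}\Big)^t\ \ge\ qW^t+\mathrm{OPT}-\frac14 .$$

The last bound also holds when $\|\tau(f)\|_t^t>qW^t+n$, because $\mathrm{OPT}\le n$. Together with Lemma 4.2(b), this yields

$$\mathrm{OPT}-\tfrac14\ \le\ (z^*)^t-qW^t\ \le\ \mathrm{OPT}.$$

Since $qW^t$ is polynomially bounded, an inverse-polynomial relative error in $z^*$ determines OPT.

For (b), take
$$W=1/q,\qquad \zeta=1/(8qp),\qquad b=\zeta/(qn).$$
If some $\tau_e(f)$ exceeds $W(1+\zeta/b)$, then $\|\tau(f)\|_t>n\ge\mathrm{OPT}^{1/t}$. Otherwise, at least OPT coefficients are $\frac12$ or more. Using Lemma 4.2(b) again,

$$2^{-t}\,\mathrm{OPT}\ \le\ (z^*)^t\ \le\ 2\,\mathrm{OPT}.$$

An approximation of the depth within $\rho$ thus approximates OPT within $2(2\rho)^t$. Since $p+k=O(\ell)$ and $t$ is fixed, the claim follows from [11] with $\kappa/2$ in place of $\kappa$. □

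**Remark 4.4.** Take $t=1$ in part (a), and let $h$ be a positive integer. Some separable cut is violated by the point $\mathbf 1/(qW+h+\frac12)$ if and only if $\mathrm{OPT}\le h$. Separation over the separable cuts is therefore NP-hard, although Proposition 4.1(a) tests any proposed inequality in polynomial time.

### 4.3 An approximation scheme for fractional rows

The instances in Proposition 4.3(b) are almost integral. Cut generators usually discard such rows; the experiments of [12] use a threshold of 0.05. Any fixed threshold changes the approximability of the problem.

**Proposition 4.5.** *Fix $s\in(1,\infty]$, $\epsilon>0$ and $\varphi_0>0$. On instances with $\varphi\ge\varphi_0$, a separable cut whose $s$-norm depth is within a factor $1+\epsilon$ of optimal can be found in polynomial time. The same holds for strengthened separable cuts.*

We use exhaustive sampling, an idea of Arora, Karger and Karpinski [1]. A small sample of the tents of an optimal function cannot estimate $G_i$, because rare large tableau entries may dominate the sum. It can, however, estimate the *derivative* of $G_i$. We guess these derivatives and leave the remaining choices to a convex program.

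We may assume that $\epsilon\le1$ is rational. Put

$$\delta=\frac\epsilon{10},\qquad M=\Big\lceil\frac1{\delta\varphi}\Big\rceil,\qquad R=\frac{3M^3}{\varphi\delta},\qquad N=\Big\lceil\frac{3tM^2R}{\delta^2}\Big\rceil .$$

Let $\Omega$ be the set of atoms. Write $g_{\omega i}(\sigma)$ for the function (3) of atom $\omega$ on edge $i$. It is concave, has at most one breakpoint, has slopes in $[1,M]$, and has final slope 1. Primes will denote right derivatives.

For a probability vector $\gamma$ on $\Omega$, let $G_i^\gamma=\sum_\omega\gamma_\omega g_{\omega i}$, and let $\tau_i(\gamma)$ be its root.

Given a list $\omega_1,\dots,\omega_N$ of atoms, define $H_i$ by

$$H_i(0)=0,\qquad H_i'(\sigma)=\max\Big\{1,\ \frac1N\sum_{l=1}^Ng'_{\omega_li}(\sigma)-\delta\Big\}.$$

This function is concave and piecewise affine, with at most $N$ breakpoints and final slope 1. Let $B_i$ consist of these breakpoints and 0. Consider the program

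$$\begin{aligned}\min_{\gamma,\tau}\quad&\|\tau\|_t\\ \text{s.t.}\quad&H_i(\tau_i)\ge H_i(\sigma)-G_i^\gamma(\sigma),&&\sigma\in B_i,\ \ i=1,\dots,k\\ &\textstyle\sum_\omega\gamma_\omega=1,\quad\gamma\ge0,\quad\tau\ge0.\end{aligned} \tag{5}$$

Its feasible set is a polyhedron, because $H_i$ is a minimum of affine functions.

**Lemma 4.6.** *For every list, each feasible solution of (5) satisfies $\tau(\gamma)\le\tau$.*

*Proof.* The function $H_i-G_i^\gamma$ is convex between consecutive points of $B_i$, and nonincreasing after the last one. The constraint therefore holds for every $\sigma\ge0$. Taking $\sigma=\tau_i$ gives $G_i^\gamma(\tau_i)\ge0$. □

**Lemma 4.7.** *For every probability vector $\gamma^*$ on $\Omega$, there is a list for which (5) has optimal value at most $(1+3\delta)\|\tau(\gamma^*)\|_t$.*

*Proof.* See Appendix B. □

*Proof of Proposition 4.5.* For each of the at most $(2pM)^N$ lists, solve (5) within a factor $1+\delta$, and keep the best solution. The program is linear for $t=1$. For other $t$, replacing its objective by $\|\tau\|_\infty$ gives a linear program that determines the optimal value within a factor $k$. The ellipsoid method then attains the required relative accuracy in polynomial time.

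By Lemma 4.6, the solution yields a separable cut with coefficients at most $\tau$. By Lemmas 2.3 and 4.7, its depth is within a factor

$$(1+\delta)^2(1+3\delta)\le1+\epsilon$$

of optimal. Both $M$ and $N$ are bounded in terms of $t$, $\epsilon$ and $\varphi_0$. Appendix C reduces the strengthened case to this one. □

The exponent $N=O(t\,\epsilon^{-8}\varphi^{-6})$ makes this scheme a complexity result rather than a practical procedure. The method of Section 4.1 needs only a short sequence of linear programs, but we have not tested it computationally. We also leave open the complexity of the strengthened 1-norm problem when each row may be used only once.

## A Proof of Lemma 4.2

For $\theta\ge0$, substituting (4) into (3) gives

$$\frac{G_e(W(1+\theta))}{W}=\sum_j\min\big\{u_j(a\theta+q[j\in E_e]),\ v_j(1+b\theta-q[j\in E_e])\big\}. \tag{6}$$

At $\theta=0$ every term is nonpositive, which proves (a).

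For (b), take an optimal selection, and let $f$ be the sum of $\min\{Ux_j,1-x_j\}$ over the selected indices. Given $\theta>0$, the right side of (6) equals $qb\theta$ for large $U$. Hence $\tau_e\le W(1+\theta)$. An unused label has coefficient 0. A used label has coefficient at most 1, since $\bar x+\xi^{(w)}$ lies in the unit cube, where $f\ge0$. Letting $\theta\to0$ proves (b).

For (c), put $\theta=\zeta/b$ and

$$\beta_j=\min\{u_ja\theta,\ v_j(1+\zeta)\},\qquad \beta=\sum_j\beta_j,\qquad V=\sum_jv_j>0 .$$

Write $\beta(E_e)$ and $v(E_e)$ for the sums over a group. By hypothesis (6) is nonnegative, so

$$\beta-\beta(E_e)\ \ge\ (q-1-\zeta)\,v(E_e). \tag{7}$$

Summing (7) over the groups gives $(q-1)\beta\ge(q-1-\zeta)V$, and hence $\beta\ge V/2$.

Substituting $v(E_e)\ge\beta(E_e)/(1+\zeta)$ into (7) gives $\beta(E_e)\le(1+\zeta)\beta/q$. Apply this to the other $q-1$ groups to obtain

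$$\beta(E_e)\ \ge\ \Big(\frac1q-\zeta\Big)\beta\ \ge\ \frac V{4q}.$$

Each group thus contains an index $j$ with $u_ja\zeta/b\ge V/(4qp)$. Select one such index from every group.

Let $w$ be a label of a selected index $j$, and suppose $\tau_w<1$. Every row carrying $w$ contributes a nonpositive amount to $G_w(\tau_w)$. The remaining rows contribute at most $Vb$ in total. Therefore

$$0=G_w(\tau_w)\le u_ja(\tau_w-1)+Vb,$$

so $1-\tau_w\le Vb/(u_ja)\le4qp\zeta$. The selected indices carry at least OPT labels. □

## B Proof of Lemma 4.7

We use two standard consequences of [13]. Let $X$ be a sum of $N$ independent random variables with values in $[0,1]$. For $\alpha,h>0$,

$$\Pr(|X-\mathbb EX|\ge\alpha N)\le2\exp(-2N\alpha^2),\qquad \Pr(X\ge h)\le(3\,\mathbb EX/h)^h. \tag{8}$$

For a random variable $Z$, write $\|Z\|_{L^t}=(\mathbb E|Z|^t)^{1/t}$.

Draw the list independently from $\gamma^*$, and let $\tau^*=\tau(\gamma^*)$. Set

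$$D_i=H_i-G_i^{\gamma^*},\qquad d_i=\sup_{\sigma\ge0}D_i(\sigma)-D_i(\tau_i^*)\ \ge0 .$$

Since $H_i'\ge1$ and $G_i^{\gamma^*}(\tau_i^*)=0$, we have

$$H_i(\tau_i^*+d_i)\ \ge\ D_i(\tau_i^*)+d_i\ =\ \sup_\sigma D_i(\sigma).$$

Thus $(\gamma^*,\tau^*+d)$ is feasible in (5). It suffices to show that

$$\|d_i\|_{L^t}\le3\delta\,\tau_i^*\qquad\text{for every }i. \tag{9}$$

Indeed, (9) gives $\mathbb E\|d\|_t^t\le(3\delta)^t\|\tau^*\|_t^t$, so some list has $\|d\|_t\le3\delta\|\tau^*\|_t$. From now on we fix $i$ and omit both $i$ and $\gamma^*$ from the notation.

Let $S(\sigma)$ be the sample average of the slopes $g'_{\omega_l}(\sigma)$. Its expectation is $G'(\sigma)$. Call $\sigma$ *bad* if $|S(\sigma)-G'(\sigma)|>\delta$, and let $\Lambda$ be the Lebesgue measure of the bad set. At all other points, $-2\delta\le D'\le0$, and everywhere $|D'|\le M$. Integrating on either side of $\tau^*$ gives

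$$d\le2\delta\tau^*+M\Lambda. \tag{10}$$

We bound the probability that $\sigma$ is bad in two ways. First, (8) bounds it by $2\exp(-6tR)$. Since $R\ge M/\delta$, it follows that

$$\Pr(\sigma\text{ is bad})^{1/t}\ \le\ 2\exp(-6R)\ \le\ \frac1{2R^2}\ \le\ \frac{\delta}{2MR}. \tag{11}$$

The second bound decays with $\sigma$. Call an atom *steep* at $\sigma>0$ if $g_\omega'(\sigma)>1$. Up to symmetry, such an atom has

$$g_\omega(\sigma)=\min\{c(\sigma+r/a),\ \sigma-r/b\},$$

with the first term strictly smaller. This forces $r<0$, and we have $c-1\ge1/M$. Consequently

$$\frac\sigma M\ \le\ (c-1)\sigma\ <\ |r|\Big(\frac ca+\frac1b\Big)\ \le\ \frac{c|r|}{ab}\ \le\ \frac{|g_\omega(0)|}{\varphi}.$$

Also $\mathbb E|g_\omega(0)|=-G(0)\le M\tau^*$. By Markov's inequality, the probability $\rho$ that a random atom is steep satisfies

$$\rho\ \le\ \frac{M^2\tau^*}{\varphi\sigma}\ =\ \frac\delta{3M}\cdot\frac{R\tau^*}\sigma .$$

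If $\tau^*=0$, no atom of positive probability is steep at any $\sigma>0$. Then $\Lambda=0$, and (9) follows from (10). Assume therefore that $\tau^*>0$.

For $\sigma\ge R\tau^*$, we have $G'(\sigma)\le1+M\rho\le1+\delta$. Since $S\ge1$, such a point can be bad only if $S(\sigma)>1+\delta$. This requires at least $h=N\delta/M$ steep draws, so (8) gives

$$\Pr(\sigma\text{ is bad})\le(R\tau^*/\sigma)^h. \tag{12}$$

Our choice of $N$ ensures that $h/t-1\ge2MR/\delta$. Apply Minkowski's integral inequality, using (11) below $R\tau^*$ and (12) above it:

$$\|\Lambda\|_{L^t}\le\int_0^\infty\Pr(\sigma\text{ is bad})^{1/t}\,d\sigma\le R\tau^*\Big(\frac\delta{2MR}+\frac1{h/t-1}\Big)\le\frac{\delta\tau^*}M .$$

Together with (10), this proves (9). □

## C Proof of Proposition 4.5 for strengthened cuts

We use a preliminary sample to fix the shifts. Let $\hat g_{\omega i}$ be the function $\hat g_i$ of atom $\omega$. For a probability vector $\gamma$ on $\Omega$, consider the vector of roots of the functions $\sum_\omega\gamma_\omega\hat g_{\omega i}$. Let $\gamma^*$ minimize its $t$-norm, and call the resulting vector $\tau^*$. By Lemma 2.3, applied to shifted rows, and Lemma 2.5, $\|\tau^*\|_t$ is at most $1+\delta$ times the infimum over all strengthened separable cuts.

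For $i\in J$, each $\hat g_{\omega i}$ has slopes in $[1,M]$ and a root in $[0,1]$. Hence $|\hat g_{\omega i}|\le M$ on $[0,1]$, and $\tau_i^*\in[0,1]$.

Given a list of $N_0$ atoms and $i\in J$, let $\sigma_i\in[0,1]$ be the root of the average of their functions $\hat g_{\omega i}$. Give every atom in $\Omega$ its own copy of its row. On edge $i$, shift this copy by a rounding that attains $\hat g_{\omega i}(\sigma_i)$.

This defines an instance with $|\Omega|$ rows and fractionality $\varphi$. Its separable cuts are strengthened separable cuts of the original instance. Let $\tau^\circ\ge\tau^*$ be the coefficients that the combination $\gamma^*$ of atoms generates in it. For $i\notin J$, we have $\tau_i^\circ=\tau_i^*$.

Draw the list independently from $\gamma^*$. Fix $i\in J$ and omit it from the notation. Let $Z$ be the sample average of $\hat g_\omega(\tau^*)$. Then $\mathbb EZ=0$ and

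$$|\sigma-\tau^*|\le\min\{1,|Z|\}.$$

The difference between the values of an atom's two roundings is $M$-Lipschitz. Thus, at $\tau^*$, the chosen rounding falls short of $\hat g_\omega(\tau^*)$ by at most $M|\sigma-\tau^*|$. Let $\pi$ be the total $\gamma^*$-weight of the atoms with a positive shortfall. All slopes are at least 1, so

$$\tau^\circ-\tau^*\le\pi M\min\{1,|Z|\}. \tag{13}$$

Suppose that $\sigma$ and $\tau^*$ are both at most $1/(4M)$. An atom with a positive shortfall has two distinct roundings whose values agree at some $\sigma_0\le1/(4M)$. One of them leaves a remainder $|r|\ge\frac12$, and so has value at most $-\frac12$ at 0. Therefore

$$\hat g_\omega(0)\le\hat g_\omega(\sigma_0)\le M\sigma_0-\tfrac12\le-\tfrac14 .$$

Since $\mathbb E|\hat g_\omega(0)|\le M\tau^*$, Markov's inequality gives $\pi\le4M\tau^*$.

Put $K=12M^2$ and $h=N_0/(4M^2)$, and assume $h\ge t$. If $K\tau^*\ge\frac12$, then $\pi\le2K\tau^*$ holds trivially. If $K\tau^*<\frac12$, the preceding paragraph gives the same bound unless $\sigma>1/(4M)$.

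That exceptional event forces the sample average of $|\hat g_\omega(0)|/M$ to exceed $1/(4M^2)$. These variables lie in $[0,1]$ and have mean at most $\tau^*$. By (8), the event has probability at most $(K\tau^*)^h$. In both cases, (13) now yields

$$\|\tau^\circ-\tau^*\|_{L^t}\le KM\tau^*\big(2\|Z\|_{L^t}+2^{1-h/t}\big).$$

By (8), the expression in parentheses tends to zero as $N_0$ grows, at a rate depending only on $M$ and $t$. Choose a constant $N_0$ for which the right side is at most $\delta\tau^*$. Summing $t$th powers over the edges shows that some list satisfies

$$\|\tau^\circ\|_t\le(1+\delta)\|\tau^*\|_t .$$

Finally, enumerate all lists of length $N_0$ and run the unstrengthened scheme on each resulting instance. The best cut found is within a factor $(1+\delta)^2(1+\epsilon)$ of optimal. Rescaling $\epsilon$ completes the proof. □
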